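# A Beam-On Time Dichotomy for Translation-Invariant Extensions of the Interleaf Distance and Motion Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the minimum beam-on time problem, a non-negative integer matrix must be written as a non-negative integer combination of shapes that a multileaf collimator can form, with the smallest sum of coefficients. Engelbeen and Fiorini reduced this problem to shortest paths under the interleaf distance and interleaf motion constraints. We determine how far their result extends. Take a finite set of translation-invariant constraints, each acting on a fixed number of freely chosen rows, that contains the two-row form of one of these two. If every constraint is a system of difference inequalities, the problem reduces to shortest paths. Otherwise there is one fixed periodic collimator, built from the given constraints, on which the problem is NP-hard for matrices with entries at most 5 and which can encode every bounded integer program. The same criterion decides whether the linear relaxation is always exact and whether the admissible shapes always have a compact linear description.

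We also treat two kinds of collimators whose constraints are the same in all rows. The problem is strongly NP-hard for two staggered layers of leaves with no further constraint. If the offset between adjacent leaf pairs is confined to a finite set containing zero and the four unit offsets, the problem is polynomial when this set is a box and strongly NP-hard otherwise.

**Keywords:** Decomposition of integer matrices, multileaf collimator, beam-on time, difference constraints, complexity dichotomy.

## 1 Introduction

In intensity modulated radiation therapy, the dose to be delivered from one direction is given by a non-negative integer matrix $I=(I_{mn})$ with $M$ rows and $N$ columns. The beam itself is uniform. A multileaf collimator shapes it with one left and one right leaf per row, and $I$ is obtained by superposing several shapes. The total irradiation time should be small, and the hardware restricts which shapes are available.

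A shape, or *segment*, is a list of intervals $[\ell_m,r_m)$, $m=1,\dots,M$, with integers $1\le \ell_m\le r_m\le N+1$. We identify it with the binary matrix whose ones fill these intervals. As in [10], the position of a closed leaf pair ($\ell_m=r_m$) is part of the segment. For a set $\mathcal S$ of admissible segments, the *minimum beam-on time problem* is

$$
\text{(BOT)}\qquad \min\Big\{\sum_{S\in\mathcal S}\alpha_S \;:\; \sum_{S\in\mathcal S}\alpha_S S=I,\quad \alpha_S\in\mathbb Z_+\Big\}.
$$

We write $OPT$ for its value, which is $+\infty$ if $I$ has no decomposition. Allowing real coefficients $\alpha_S\ge0$ gives the *fractional* problem.

The unconstrained problem is polynomial [2, 9]. So is the problem under the *interleaf motion constraint*, which forbids opposite leaves of adjacent rows to overlap. This case was studied by Kamath *et al.* [16], Boland, Hamacher and Lenzen [4], Baatar *et al.* [2] and Kalinowski [15]. Engelbeen and Fiorini [10] solved the problem under the *interleaf distance constraint*, which bounds the distance between two leaves on the same side. They showed that both constraints lead to a potential problem in a network, and that integer coefficients cost nothing extra. Fields of limited width are treated in [3]. On the negative side, Engelbeen, Fiorini and Kiesel [11] proved that finding a closest decomposable matrix is NP-hard for two rows when the admissible segments are listed in the input.

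The algorithms above handle particular constraints, and the hardness result does not concern a fixed machine. We ask which mechanical constraints can be added to those of [10] without losing tractability.

We model a constraint by a *rule*. A rule on $k$ rows is a set $R$ of integer vectors $(\ell_1,r_1,\dots,\ell_k,r_k)$, with $\ell_i\le r_i$, that is invariant under adding the same integer to all coordinates. The constraints of [10] come from the *distance rule* with parameter $c\ge1$,

$$|\ell_1-\ell_2|\le c,\qquad |r_1-r_2|\le c,$$

and the *motion rule*,

$$\ell_1\le r_2,\qquad \ell_2\le r_1 .$$

Both are *difference rules*: they are defined by inequalities $x_u-x_v\le\beta$ between two coordinates. Many natural rules are not. Examples are minimum separation (a row is closed or has at least a given width $\ge2$) and the requirement that no leaf protrudes beyond both of its neighbors.

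A *collimator over* a set $\Gamma$ of rules is a list of constraints, each applying a rule of $\Gamma$ to a tuple of distinct rows. A *periodic collimator* consists of a period $p$ and a finite list of constraints. For each $M$, it imposes all shifts of these constraints by non-negative multiples of $p$ that fit in rows $1,\dots,M$. Its constraints therefore have bounded range, and the matrix is the only input to BOT.

We call a collimator, defined for all $M$ and $N$, *universal* if the following holds. From any polytope $P$ given by integer linear equations and non-negativity, we can compute in polynomial time a matrix $I$ and an integer $T$ such that:

- a linear map sends the fractional decompositions of $I$ with beam-on time at most $T$ onto $P$;
- the same map sends the integer ones onto the integer points of $P$.

Each coordinate of the map is the sum of the coefficients of the segments having certain leaves in certain positions.

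Our main result is a dichotomy for every finite set $\Gamma$ of rules that contains a distance rule or the motion rule. If all rules of $\Gamma$ are difference rules, the potential method of [10] solves BOT on every collimator over $\Gamma$ (Theorem 2.2). If one rule is not, then some periodic collimator over $\Gamma$ is universal, and BOT on it is NP-hard even for entries at most 5 (Theorem 3.3). In the second case, if the collimator is part of the input, the fractional problem is NP-hard too, and there is no compact extended formulation (Theorem 3.4). The positive half is a direct extension of [10]. Our contribution is the converse.

Some hypothesis on $\Gamma$ is needed. Under minimum separation alone the rows are independent, and each is a network flow problem (compare [11]). The hard collimator is constructed from $\Gamma$, and it applies the rules to selected nearby rows rather than to all rows. Constraints that depend on $I$, such as the tongue-and-groove constraint, are outside the model.

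We then turn to collimators whose constraints are the same everywhere. Some current machines have two layers of leaves, offset by half a leaf width [17], so that each leaf covers two rows of $I$. We prove that this geometry alone makes BOT strongly NP-hard (Theorem 4.2). We also classify the constraints $(\ell_{m+1}-\ell_m,\,r_{m+1}-r_m)\in D$, where $D$ is finite and contains $(0,0)$, $(\pm1,0)$ and $(0,\pm1)$. Here BOT is polynomial if $D$ is a box and strongly NP-hard otherwise (Theorem 4.3).

A small example shows the source of the hardness. With two staggered layers, the only decomposition of the following matrix with beam-on time 2 is

$$
\begin{pmatrix}1&2\\0&2\\1&2\end{pmatrix}=
\begin{pmatrix}1&1\\0&1\\0&1\end{pmatrix}+
\begin{pmatrix}0&1\\0&1\\1&1\end{pmatrix},
$$

because a leaf blocking entry $(2,1)$ also blocks $(1,1)$ or $(3,1)$. The two segments are forced to exchange their left-to-right order between the first and last rows, whereas the potential method keeps the same order in all rows. We show that every rule other than a difference rule forces such an exchange, and that forced exchanges suffice to encode integer programs.

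Several ingredients are known. The description of difference rules by closure under minimum and maximum belongs to Murota's theory of L-convex sets [18]. Closure properties of this kind govern the complexity of finding one optimal solution of a constraint satisfaction instance given in the input [5, 19]. Section 4 reduces from three-way tables [8, 14], as do Atserias and Kolaitis [1] in their work on the consistency of multisets over cyclic database schemas.

Section 2 treats difference rules and explains how a matrix can prescribe leaf positions. Section 3 proves the dichotomy. Section 4 deals with the two kinds of uniform collimators.

## 2 Modeling the Constrained Problems

In a decomposition we list only the segments with a positive coefficient, called their *weight*. The *distribution* of a leaf records, for each position, the total weight of the segments that put the leaf there. Decompositions may be fractional unless we say otherwise.

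### 2.1 Difference Rules

Let $a\wedge b$ and $a\vee b$ denote the coordinatewise minimum and maximum of two vectors. We include a proof of the following known fact [18].

**Lemma 2.1.** *A rule $R$ is a difference rule if and only if $a\wedge b\in R$ and $a\vee b\in R$ for all $a,b\in R$.*

*Proof.* An inequality $x_u-x_v\le\beta$ is preserved by both operations. For the converse we may assume $R\neq\varnothing$. Let $\beta_{uv}=\sup\{x_u-x_v:x\in R\}$, and let $y$ be an integer vector with $y_u-y_v\le\beta_{uv}$ for all $u,v$.

For each pair $u,v$, some $x^{uv}\in R$ satisfies $x^{uv}_u-x^{uv}_v\ge y_u-y_v$. After a translation, $x^{uv}_v=y_v$ and $x^{uv}_u\ge y_u$. Hence $\bigvee_u x^{uv}\ge y$, with equality in coordinate $v$. It follows that $y=\bigwedge_v\bigvee_u x^{uv}\in R$. □

Consider a collimator whose rules are difference rules. Its admissible segments are the vectors $x\in\{1,\dots,N+1\}^{2M}$ that satisfy a list of inequalities $x_u-x_v\le\beta$ with integer $\beta$. The list includes $\ell_m\le r_m$.

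Given a decomposition with beam-on time $T$, let $F_u(n)$ be the weight of the segments with $x_u\le n$. Thus $F_u(n)=0$ for $n\le0$ and $F_u(n)=T$ for $n>N$. Moreover,

$$
\begin{aligned}
F_u(n-1)&\le F_u(n) &&\text{for each leaf } u,\ 1\le n\le N+1, &&(1)\\
F_v(n)&\le F_u(n+\beta) &&\text{for each } x_u-x_v\le\beta,\ 1\le n\le N+1, &&(2)\\
F_{\ell_m}(n)-F_{r_m}(n)&=I_{mn} &&\text{for each row } m,\ 1\le n\le N. &&(3)
\end{aligned}
$$

Conversely, take a solution of (1)–(3) with the same boundary values. For $0<\tau\le T$, put
$$x_u(\tau)=\min\{n:F_u(n)\ge\tau\}.$$
If $x_v(\tau)=n$, then (2) gives $x_u(\tau)\le n+\beta$, so $x(\tau)$ is admissible. Entry $(m,n)$ is open exactly when $F_{r_m}(n)<\tau\le F_{\ell_m}(n)$, which by (3) lasts $I_{mn}$ time units. We obtain a decomposition with beam-on time $T$ and at most $2MN+1$ distinct segments. Its weights are integers if $F$ and $T$ are.

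The system (1)–(3) consists of difference constraints with integer right-hand sides. Minimizing $T$ is therefore a shortest path problem, and it has an integer optimal solution whenever it is feasible. If we fix $T=1$ and regard $I$ as variable, the system describes the convex hull of the admissible segments. This proves the following.

**Theorem 2.2.** *Let $\Gamma$ be a finite set of difference rules. For collimators over $\Gamma$, even when given in the input, BOT can be solved in strongly polynomial time and has the same value as the fractional problem. The convex hull of the admissible segments has an extended formulation of size polynomial in $M$ and $N$.* □

### 2.2 Prescribing Leaf Positions

We repeatedly use the following counting argument.

**Observation 2.3.** *Let $f$ and $g$ be numerical labels on a finite set of positively weighted segments, and suppose that they have the same distribution. If $f\le g$ on every segment, then $f=g$ on every segment.*

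*Proof.* The weighted sum of $g-f$ is zero. □

In particular, if two labels take two values and have the same distribution, then excluding one of the two mixed combinations excludes the other.

Fix $T$. A *plan* for row $m$ consists of *left tokens* and *right tokens*. Each token has a position and a non-negative weight, and the weights add up to $T$ on each side. Let $\lambda(n)$ and $\rho(n)$ be the total weights of the left and right tokens in positions at most $n$. The plan defines the row
$$I_{mn}=\lambda(n)-\rho(n),$$
which will be non-negative in all our constructions. We allow arbitrary integer positions and translate them into $\{1,\dots,N+1\}$ at the end.

A decomposition is *tight* if its beam-on time is at most $T$. It *follows* the plan if $\ell_m$ is distributed like the left tokens and $r_m$ like the right tokens. A plan is *clean* if no left token has the same position as a right token. Part (i) below restates the fact that leaf positions at jumps of $I$ are unavoidable [2, 10].

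**Lemma 2.4.** *Consider a tight decomposition and a row $m$ defined by a plan.*

*(i) If the plan is clean, then the beam-on time equals $T$, no segment is closed in row $m$, and the plan is followed.*

*(ii) Suppose that the segments have labels $f\ge\ell_m$ and $g\le r_m$, distributed like the left and right tokens respectively. Then the plan is followed.*

*Proof.* (i) Let $\lambda'$ and $\rho'$ be the cumulative distributions of $\ell_m$ and $r_m$ over the segments that are open in row $m$. Then $\lambda'-\rho'=\lambda-\rho$. As the plan is clean, $\lambda'$ jumps by at least as much as $\lambda$ at every position. The total of $\lambda'$ is at most $T$, so $\lambda'=\lambda$ and $\rho'=\rho$, and no weight remains for other segments.

(ii) Now take $\lambda'$ and $\rho'$ over all segments. The hypothesis gives $\lambda'\ge\lambda$ and $\rho'\le\rho$. Since $\lambda'-\rho'=\lambda-\rho$, both are equalities. □

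## 3 The Dichotomy

In Sections 3.1–3.3, $\Gamma$ contains a rule $H$ that is a distance rule or the motion rule, and a rule $R$ that is not a difference rule. For the motion rule we put $c=1$. In both cases we put $h=2c+2$. Two rows are *linked* if $H$ is imposed on them.

We call the interval $[p,p+1)$ the *point* $p$. For either choice of $H$, two points $p$ and $p'$ may occupy linked rows if and only if $|p-p'|\le c$.

A *point row* is a row planned by weighted points, no two of which are at distance exactly 1. Such a plan is clean. By Lemma 2.4 and Observation 2.3, every segment of a tight decomposition is one of these points in that row.

### 3.1 Forcing an Exchange

We write $S+z$ for the segment $S$ translated by $z$.

**Proposition 3.1.** *There are a collimator $G$ over $\{H,R\}$, two rows $s$ and $t$ of $G$, two admissible segments $A$ and $B$, and an integer $E$ with the following properties.*

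*(i) All leaves of $A$ and $B$ lie in $[-E,E]$. In row $s$, $A$ is the point $h$ and $B$ is the point $0$. In row $t$, $A$ is the point $0$ and $B$ is the point $h$.*

*(ii) Let $z_1,z_2,\dots$ be finitely many integers, pairwise more than $2E+c$ apart. For $\alpha_j,\beta_j\ge0$ put*
$$I=\sum_j\big(\alpha_j(A+z_j)+\beta_j(B+z_j)\big),\qquad T=\sum_j(\alpha_j+\beta_j).$$
*Then for every segment of a tight decomposition of $I$, one of the segments $A+z_j$, $B+z_j$ agrees with it in both rows $s$ and $t$.*

*Proof.* By Lemma 2.1 there are $a,b\in R$ such that $a\wedge b\notin R$ or $a\vee b\notin R$. We start with $k$ *core rows*, impose $R$ on them, and let $A=a$ and $B=b$ there.

To each of the $2k$ core leaves $u$ we attach an *arm*, which is a path of linked rows starting at the core row of $u$. If $a_u\ge b_u$, we call $A$ the *upper* and $B$ the *lower* segment of this arm, and the arm ends at row $s$. Otherwise $B$ is upper, $A$ is lower, and the arm ends at row $t$. In both cases the lower segment must end as the point $0$ and the upper one as the point $h$. The inner rows of different arms are distinct.

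Let $p\le p'$ be the positions of $u$ in the lower and upper segments. We *mark* one leaf in every row of the arm, starting with $u$. When $p<p'$, the arm will have the following property.

$(*)$ In every row, the two segments put the marked leaf in different positions. For any two consecutive rows, at least one of the two ways of switching between the lower and the upper position violates $H$.

*The arm for the distance rule.* We always mark the leaf on the same side as $u$, and proceed in four stages.

1. In each new row, extend both intervals by $c$ on both sides. Do this at least once, and until both left leaves are at most $-c$ and both right leaves exceed $c$.
2. In one row, move the lower marked leaf by $-c$ and the upper one by $+c$.
3. By unit moves, bring the lower interval to $[-h,h+1)$ and the upper one to $[0,2h+1)$. Keep the left leaves at most $0$ and the right leaves at least $1$. If $p<p'$, keep the marked leaves at least $c+2$ apart. This is possible because they start at least $2c+1\ge c+2$ apart and end $h$ apart, in the same order.
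4. Shrink both intervals by one on both sides, $h$ times.

Suppose $p<p'$. In stages 1 and 2, one of the two switches is a move of length greater than $c$. In stages 3 and 4, both are. So $(*)$ holds.

The last row of stage 1 and all later rows are clean. For stage 4, this is because the left and right leaves have different parities, $h$ being even.

*The arm for the motion rule.* The first two rows after the core are as follows.

| | first row (lower; upper) | second row (lower; upper) |
|---|---|---|
| $u$ a left leaf | $[p-3,p)$; $[p-3,p')$ | points $p-3$; $p'$ |
| $u$ a right leaf | $[p,p'+3)$; $[p',p'+3)$ | points $p-1$; $p'+2$ |

In the first row we mark the leaf on the side opposite to $u$, and in later rows the leaf on the side of $u$. After the second row, the two points move to $0$ and $h$ by unit steps, staying at least 3 apart. Both segments satisfy $H$, and all rows after the core are clean.

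Suppose $p<p'$. Across each of the first two links, one switch puts a left leaf at $p'$ and the right leaf of the linked row at $p$, which violates $H$. Across later links, a switch moves a point by at least 2. So $(*)$ holds.

Finally, we join $s$ to $t$ by a further path of $h$ links. In its $j$-th row, $A$ is the point $h-j$ and $B$ is the point $j$. These are point rows because $h$ is even. This defines $G$, $A$ and $B$, and (i) holds for a suitable $E$.

To prove (ii), plan every row with the leaves of the translates $A+z_j$ and $B+z_j$ as tokens. Consider a tight decomposition.

*All plans are followed.* Clean rows are covered by Lemma 2.4(i). For the distance rule, go backwards through stage 1, down to the core. If the next row $[\ell',r')$ follows its plan, apply Lemma 2.4(ii) with $f=\ell'+c$ and $g=r'-c$. For the motion rule only the core rows remain. For such a row, take as $f$ and $g$ the marked leaves in the first rows of the arms of its left and right leaf, respectively.

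*Each segment stays in one zone.* Call $[z_j-E,z_j+E]$ the $j$-th zone, numbered from left to right. In any row, the zone of the left leaf is at most that of the right leaf, so the two are equal by Observation 2.3. Distinct zones are more than $c$ apart, so linked rows use the same zone. The links connect all rows of $G$.

*The exchange is forced.* Consider the segments in zone $j$, and translate so that $z_j=0$. Let $u$ be a core leaf with $a_u\ne b_u$. In each row of its arm, the position of the marked leaf gives every segment a *type*, $A$ or $B$. The two types have weights $\alpha_j$ and $\beta_j$. By $(*)$ and Observation 2.3, the type of a segment is constant along the arm.

Hence every core leaf with $a_u>b_u$ has the type of row $s$, and every core leaf with $a_u<b_u$ has the type of row $t$. The other core leaves have only one possible position. A segment of type $A$ in $s$ and type $B$ in $t$ would therefore have core $a\vee b$. A segment of type $B$ in $s$ and type $A$ in $t$ would have core $a\wedge b$. The rule $R$ excludes one of these combinations, and Observation 2.3 then excludes the other. □

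We now put this gadget in a convenient form. Fix an even integer $K>2E+c$. Since $E>h$, we have $K>2h+c+2$. *Slot* $j$ is the point $jK$. A *slot row* is a point row whose points are slots, and we describe it by its vector of slot weights.

A *step* is a collection of disjoint pairs of consecutive slots, each declared to be an *exchange* or a *mix*. It permits the following transitions.

- From an unpaired slot, a segment goes to the same slot.
- From a slot of an exchange pair, it goes to the other slot of the pair.
- From a slot of a mix pair, it goes to either slot of the pair.

Weight vectors $w$ and $w'$ are *compatible* with the step if they agree on unpaired slots, are exchanged on exchange pairs, and have equal sums on mix pairs.

**Lemma 3.2.** *There is a collimator over $\{H,R\}$, called a cell, with an input row and an output row and the following property. For every step and all compatible $w,w'\ge0$ of total weight $T$, there is a matrix $J$ whose input and output rows are the slot rows $w$ and $w'$, such that:*

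*(i) every segment of a tight decomposition of $J$ makes a permitted transition;*

*(ii) each permitted transition $j\to j'$ is made by an admissible segment $S_{jj'}$, and $\sum\gamma_{jj'}S_{jj'}=J$ whenever the weights $\gamma_{jj'}\ge0$ have marginals $w$ and $w'$.*

*For a fixed step, $J$ is linear in $(w,w')$. No entry of $J$ exceeds the largest weight of a pair or of an unpaired slot.*

*Proof.* The cell consists of a copy of $G$, a path of $K$ links from the input row to $s$, and a path of $K$ links from $t$ to the output row. Along these paths, points *walk* by unit steps and wait once they have arrived.

- An unpaired slot $j$ passes through $G$ as $B+jK$. It then walks from $jK+h$ back to $jK$.
- In an exchange pair $\{j,j+1\}$, slot $j$ passes through $G$ as $B+jK$ and then walks to $(j+1)K$. Slot $j+1$ first walks to $jK+h$, passes through $G$ as $A+jK$, and stays at $jK$.
- In a mix pair $\{j,j+1\}$, both slots walk simultaneously to $z=jK+K/2$ and pass through $G$ together as $B+z$. They walk back from $z+h$ to $z$. Then two points of weights $w'_j$ and $w'_{j+1}$ walk simultaneously to the two slots.

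These routes define $J$ and the segments $S_{jj'}$. Up to row $t$ the segment $S_{jj'}$ depends only on $j$, and after row $t$ only on $j'$. This gives (ii) and the last two claims.

The two points of a mix pair are always at even distance, so all rows on the two paths are point rows. Any other two points in such a row are at least $c+2$ apart, so a segment cannot jump from one to the other. The translations used in $G$ are at least $K$ apart. Proposition 3.1 now gives (i). □

Cells can be joined by identifying input and output rows. Lemma 3.2 then lets us argue about slots alone.

### 3.2 A Periodic Collimator

A *ternary system* has an integer bound $U\ge1$ and variables $y_1,\dots,y_n\in[0,U]$. Write $y_i^{(0)}=y_i$ and $y_i^{(1)}=U-y_i$. The system consists of inequalities

$$y_{i_1}^{(e_1)}+y_{i_2}^{(e_2)}+y_{i_3}^{(e_3)}\ge\theta, \tag{4}$$

where $i_1,i_2,i_3$ are distinct, $e_1,e_2,e_3\in\{0,1\}$, and $\theta$ is an integer between $0$ and $3U$. For $U=\theta=1$, finding an integer solution is 3SAT.

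Ternary systems also express every polytope given by integer equations and non-negativity. For each equation, evaluate the terms with positive coefficients and those with negative coefficients separately, by copying, doubling and adding. Introduce a variable for each intermediate value. This produces polynomially many equations of the forms $y_1+y_2=y_3$ and $y_1-y_2=\text{const}$. The new variables are non-negative integer combinations of the old ones. Choose $U$, of polynomial bit length, to bound all variables and the absolute values of all constants. Each equation becomes two inequalities (4), padded if necessary with a variable that is forced to be zero. Three such variables are obtained from one inequality with $e_1=e_2=e_3=1$ and $\theta=3U$.

**Theorem 3.3.** *Let $\Gamma$ contain a distance rule or the motion rule, and a rule that is not a difference rule. Then there is a universal periodic collimator over $\Gamma$ on which it is NP-hard to decide whether $OPT\le T$, even if all entries of $I$ are at most 5.*

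*Proof.* The collimator is a ladder with slot rows $X_q$ and $Y_q$, $q=1,2,\dots$. A *rail* of 3 cells in series joins $X_q$ to $X_{q+1}$, and another joins $Y_q$ to $Y_{q+1}$. A *rung* of 24 cells in series joins $X_q$ to $Y_q$.

List $X_1$ and $Y_1$, the inner rows of the first rung, the inner rows of the first two rails, then $X_2$ and $Y_2$, and so on. This is a periodic collimator that depends only on $H$ and $R$. Cutting it just after a rung leaves a finite ladder.

Given a ternary system, put $T=2nU$. Each variable has a *register* of two consecutive slots, called its slots 0 and 1, both of weight $U$. The registers fill slots $1,\dots,2n$, in the same order in $X_q$ and in $Y_q$.

The rails either do nothing or transpose two adjacent registers. A transposition takes three steps, all made of exchanges:
$$1234\to1324\to3142\to3412 .$$

An *idle* rung mixes the two slots of each register, with weights $(U,U)$ before and after, and does nothing else.

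A *test* rung checks one inequality (4) whose three registers occupy slots $1,\dots,6$. It treats the other registers as an idle rung does. To describe it, select one slot in each of the three registers and define a *gathering* as follows.

1. Use at most six exchanges to bring the selected slots to positions $1,2,3$.
2. Mix $\{2,3\}$ and then $\{1,2\}$, so that the first three weights become $(U,2U,0)$ and then $(\theta,3U-\theta,0)$.
3. Mix $\{5,6\}$, $\{4,5\}$, $\{3,4\}$ and $\{2,3\}$ in turn, each time putting all the weight in the lower slot.

A gathering takes at most 12 steps and ends with weights $(\theta,6U-\theta,0,0,0,0)$. Only segments from the selected slots can reach slot 1. Conversely, any part of weight $\theta$ of these segments can be routed to slot 1, with the rest of the three registers going to slot 2.

The test rung consists of the gathering from $X_q$ that selects slots $0,0,0$, followed by the reverse of the gathering from $Y_q$ that selects slots $e_1,e_2,e_3$. Unused cells carry the empty step.

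We make the first rung idle. For each inequality in turn, we bring its registers to the front by at most $3n$ transpositions, with idle rungs in between, and then test it. Lemma 3.2 turns this schedule into an integer matrix $I$ of polynomial size. If $U=1$ and all $\theta=1$, every pair has weight at most 5, so the entries of $I$ are at most 5.

Consider a tight decomposition of $I$. Because the first rung is idle, each segment uses the same register $i$ in $X_1$ and $Y_1$. Say that it has *label* $(i,\xi,\eta)$ if it uses slot $\xi$ of this register in $X_1$ and slot $\eta$ in $Y_1$. The rails preserve labels. Let $y_i$ be the weight of label $(i,0,0)$. Then label $(i,0,\eta)$ has weight $y_i^{(\eta)}$.

Between the two gatherings of a test rung, slot 1 holds segments of total weight $\theta$. Each has one of the labels $(i_1,0,e_1)$, $(i_2,0,e_2)$, $(i_3,0,e_3)$. So $y$ satisfies (4). If the decomposition is integer, so is $y$.

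Conversely, let $y$ solve the system. Divide the time interval $[0,T)$ into pieces labeled $(i,\xi,\eta)$, of length $y_i$ if $\xi=\eta$ and $U-y_i$ otherwise. For each test, choose a part of total length $\theta$ of the three relevant pieces, which is possible by (4), and route it through slot 1.

Every instant now has a slot in each slot row. All transitions are permitted, and every slot has its prescribed weight. Lemma 3.2(ii) gives a tight decomposition of $I$ that maps to $y$. If $y$ is integer, all pieces and parts can be taken to be unions of unit intervals, and the decomposition is integer. □

### 3.3 Collimators Given in the Input

When the collimator is part of the input, dropping integrality does not help.

**Theorem 3.4.** *Let $\Gamma$ be as in Theorem 3.3. There is a fixed number of columns $N$ for which the following hold for collimators over $\Gamma$ given in the input.*

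*(i) It is NP-hard to decide whether $OPT\le3$.*

*(ii) The fractional problem is NP-hard.*

*(iii) The convex hulls of the admissible segments have no extended formulations of size polynomial in $M$.*

*Proof.* Take a graph with vertex weights $0\le w_v\le T$ such that $w_u+w_v\le T$ for each edge $uv$. Give each vertex $v$ a slot row with weights $(w_v,T-w_v,0)$. For each edge $uv$, join the rows of $u$ and $v$ by three cells that mix $\{2,3\}$, exchange $\{1,2\}$ and mix $\{2,3\}$. With $\bar w=T-w_u-w_v$, the weights are

$$(w_u,T-w_u,0)\to(w_u,w_v,\bar w)\to(w_v,w_u,\bar w)\to(w_v,T-w_v,0).$$

The resulting matrix $I(w,T)$ is linear in $(w,T)$. It uses three slots, so $N$ is a constant.

A segment in slot 1 at $u$ cannot be in slot 1 at $v$. Thus the vertices at which a segment of a tight decomposition uses slot 1 form a stable set. Conversely, a stable set is routed along the edge $uv$ through slots $1,1,2,2$ if it contains $u$, through $2,2,1,1$ if it contains $v$, and through $2,3,3,2$ otherwise. So $I(w,T)$ has a tight decomposition if and only if $w$ is a weighted sum of incidence vectors of stable sets, with total weight $T$. The same holds with integer weights on both sides.

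For $w=\mathbf 1$ and $T=3$, the integer question is 3-colorability, which proves (i). The fractional question asks whether the weighted fractional chromatic number is at most $T$. This is NP-hard [13], which proves (ii).

For $T=1$, the stable set polytope consists of the vectors $w$ that satisfy the inequalities above and for which $I(w,1)$ lies in the convex hull of the admissible segments. There are $n$-vertex graphs whose stable set polytopes need extended formulations of size $2^{\Omega(\sqrt n)}$ [12]. Since $M=O(n^2)$, (iii) follows. □

### 3.4 The Classification

On a universal collimator the integer and fractional optima can differ, as the polytope defined by $2y=1$ shows. Theorems 2.2, 3.3 and 3.4 therefore combine into our main result.

**Theorem 3.5.** *Let $\Gamma$ be a finite set of rules that contains a distance rule or the motion rule. The following are equivalent.*

1. *Every rule of $\Gamma$ is a difference rule.*
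2. *On every periodic collimator over $\Gamma$, BOT and the fractional problem have the same value for every matrix.*
3. *For collimators over $\Gamma$, the convex hulls of the admissible segments have extended formulations of polynomial size.*

*If $\mathrm P\ne\mathrm{NP}$, they are also equivalent to each of the following.*

4. *BOT can be solved in polynomial time on each periodic collimator over $\Gamma$.*
5. *The fractional problem can be solved in polynomial time when a collimator over $\Gamma$ is part of the input.* □

## 4 Uniform Collimators

### 4.1 Three-Way Tables

When the constraints are the same in all rows, we cannot build a ladder. We use the left and right leaves as two rails instead, and reduce from the following problem.

Given non-negative integers $\mu_{ij},\nu_{jk},\omega_{ik}$ for $1\le i,j,k\le n$, a *table* is an array $y_{ijk}\ge0$ with

$$\sum_k y_{ijk}=\mu_{ij},\qquad \sum_i y_{ijk}=\nu_{jk},\qquad \sum_j y_{ijk}=\omega_{ik}.$$

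Deciding whether an integer table exists is NP-complete [14], even when all sums are 0 or 1, since this case includes the completion of partial Latin squares [6]. De Loera and Onn [7, 8] studied the problem further and proved that tables are universal [8]. For every polytope given by integer equations and non-negativity, one can compute sums in polynomial time such that a coordinate projection maps the tables onto the polytope, and the integer tables onto its integer points.

To prove that a collimator is universal and that BOT on it is strongly NP-hard, it therefore suffices to construct, in polynomial time, a matrix whose tight decompositions represent exactly the tables, with integer decompositions representing the integer tables.

We may assume that the sums are consistent, meaning that the two families involving an index give the same total for each value of that index. Otherwise no table exists, and we substitute fixed consistent sums with no table. Put $T=\sum_{ij}\mu_{ij}$ and $\sigma_i=\sum_j\mu_{ij}$. The entries of our matrices will be at most $T$.

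We let tokens persist from row to row. A token can be *split* into several consecutive tokens of the same total weight, and consecutive tokens can be *merged*. A *tour* is a sequence of clean plans of the following form.

- There are $n$ right tokens throughout, with labels $i$ and weights $\sigma_i$.
- In the first and last rows there are $n$ left tokens, with labels $i$ and weights $\sigma_i$. There the tokens alternate: left 1, right 1, left 2, right 2, and so on.
- An opening phase puts all left tokens to the left of all right tokens, and a closing phase restores the alternation. During these phases, left token $i$ stays to the left of right token $i$.
- Between the two phases, the left tokens stay to the left of the right tokens and pass through the labels
$$i\ \to\ (i,j)\ \to\ j\ \to\ (j,k)\ \to\ k\ \to\ (k,i')\ \to\ i'.$$
The tokens with two indices have weights $\mu_{ij}$, $\nu_{jk}$ and $\omega_{i'k}$. They are created by splitting, reordered by their second index, and then merged.

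A leaf *tracks* the tokens if it stays with its token from row to row, choosing any of the parts at a split. Let $S_{ijk}$ be the segment whose right leaf tracks token $i$ and whose left leaf tracks the labels above with $i'=i$.

**Lemma 4.1.** *Suppose that all $S_{ijk}$ are admissible, and that all leaves track the tokens in every tight decomposition of the matrix of a tour. Then its tight decompositions are exactly the sums $\sum y_{ijk}S_{ijk}$ in which $y$ is a table.*

*Proof.* A tight decomposition follows all plans by Lemma 2.4. In the first and last rows, $\ell\le r$ implies that the left label is at most the right label. The labels are equal by Observation 2.3. The right label never changes, so $i'=i$ and every segment is some $S_{ijk}$. A combination of these segments follows all plans if and only if its weights form a table. □

### 4.2 Two Staggered Layers

The *staggered collimator* has leaf pairs numbered $0,\dots,M$, which belong alternately to the two layers. Pair $q$ covers rows $q$ and $q+1$, where these exist, and leaves an arbitrary interval $[a_q,b_q)$ open. Row $m$ is irradiated on the intersection of the intervals of pairs $m-1$ and $m$. There are no other constraints.

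A segment that is open in every row can be formed if and only if

$$\ell_m\le\max\{\ell_{m-1},\ell_{m+1}\},\qquad r_m\ge\min\{r_{m-1},r_{m+1}\}\qquad(1<m<M). \tag{5}$$

Necessity follows from $\ell_m=\max\{a_{m-1},a_m\}$ and $r_m=\min\{b_{m-1},b_m\}$. For sufficiency, take $a_q=\min\{\ell_q,\ell_{q+1}\}$ and $b_q=\max\{r_q,r_{q+1}\}$, ignoring rows $0$ and $M+1$. Our plans will be clean, so by Lemma 2.4(i) only segments that are open in every row occur in tight decompositions.

**Theorem 4.2.** *The staggered collimator is universal, and BOT on it is strongly NP-hard.*

*Proof.* We build a tour. Condition (5) depends only on the order of the positions. So we may insert new positions anywhere in an ordered list, and number the list at the end. Left and right tokens will never share a position.

The tokens of one side *advance* between two rows if each moves strictly to the right, but stays strictly to the left of the old position of the next token on that side. Splits and merges are made in the same way: the new tokens of a group lie strictly between its old tokens and those of the next group. Observation 2.3, applied to the indices of the groups, gives the following fact.

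$(**)$ If no leaf on that side moves to the left during an advance, then all these leaves track the tokens and move strictly to the right.

Unless we say otherwise, tokens advance by so little that their order relative to all other tokens is unchanged.

We add one row before the tour, in which all left tokens are combined into a single token to the left of everything. We add one row after it, in which all right tokens are combined into a single token to the right of everything. These rows do not affect the proof of Lemma 4.1.

*Right leaves.* The right tokens advance in every row. Each segment of a tight decomposition has $r_{M-1}<r_M$. By (5), $r_m<r_{m+1}$ implies $r_{m-1}\le r_m$. Backward induction with $(**)$ shows that the right leaves track their tokens throughout.

*Left leaves.* Call row $m$ *rising* if $\ell_{m-1}<\ell_m$ for all segments of all tight decompositions. Row 2 is rising. By (5), a left leaf that has just moved strictly to the right cannot next move to the left. So after a rising row, an advance is tracked and produces another rising row.

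It remains to reorder the left tokens. Let row $m$ be rising, and let $Z$ be a left token. We move $Z$ to the front in three rows, while the other left tokens keep advancing.

1. In row $m+1$, $Z$ stays in place. No left leaf moves to the left, so all track their tokens by Observation 2.3. Those not on $Z$ have moved strictly to the right.
2. In row $m+2$, $Z$ jumps to the left of all tokens. The leaves that were not on $Z$ cannot move to the left. By comparing weights, the leaves now on $Z$ are exactly those that were on $Z$ before. The others track their tokens by $(**)$.
3. In row $m+3$, all tokens advance. The leaves on $Z$ have the smallest token index, and the other leaves cannot move to the left. No index decreases, so all leaves track their tokens, and row $m+3$ is rising.

A leaf tracking $Z$ satisfies (5), because it pauses before moving to the left. Repeating this operation produces any order of the at most $n^2$ left tokens in $O(n^2)$ rows.

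In the opening phase, the right tokens $n-1,\dots,1$ advance past all left tokens, one per row. In the closing phase, for $i=n,\dots,2$, left token $i$ advances to a position between right tokens $i-1$ and $i$. In these orders, each moving token stays to the left of the next token on its side, as required.

We have built a tour with $O(n^2)$ rows and $O(n^4)$ columns. Every $S_{ijk}$ is open in all rows and satisfies (5). Lemma 4.1 completes the proof. □

### 4.3 Offsets between Adjacent Rows

**Theorem 4.3.** *Let $D\subseteq\mathbb Z^2$ be a finite set containing $(0,0)$, $(\pm1,0)$ and $(0,\pm1)$. Consider the collimator defined by*
$$(\ell_{m+1}-\ell_m,\ r_{m+1}-r_m)\in D\qquad(1\le m<M),$$
*with or without the interleaf motion constraint on all adjacent rows. If $D$ is a product of two integer intervals, BOT can be solved in strongly polynomial time. Otherwise the collimator is universal and BOT is strongly NP-hard.*

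*Proof.* The first case is covered by Theorem 2.2. For the second, let $c$ be the largest absolute value of a coordinate in $D$.

Tokens will move by at most $c$ per row. We keep tokens on the same side more than $2c$ apart, except within a group that is being split, merged or exchanged. A leaf then cannot leave its token or its group. Moving one token by one unit while the others rest is always allowed. In this way we can spread the tokens out, merge consecutive tokens by sliding them together, and split a token by the reverse motion. Each such operation takes polynomially many rows and columns.

*Case 1: $D$ is not a Cartesian product.* Choose $(d,e),(d',e')\in D$ with $(d,e')\notin D$. Keep all left tokens more than $2c$ to the left of all right tokens.

Let $\mathcal X$ be a set of left tokens and $\mathcal Y$ a set of right tokens with the same total weight. To *compare* them, first spread the tokens out. Then, in a single row, move $\mathcal X$ by $d$, the other left tokens by $d'$, $\mathcal Y$ by $e$, and the other right tokens by $e'$. A segment with its left leaf in $\mathcal X$ must have its right leaf in $\mathcal Y$, and the converse follows from Observation 2.3. Segments that use both sets or neither set are admissible in this row.

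Start with tokens $(i,j)$ of weight $\mu_{ij}$ on both sides, grouped by $j$ on the left and by $i$ on the right. For every $(i,j)$, compare the two tokens with this label. Next, merge the left tokens by $j$ and split them into tokens $(j,k)$ of weight $\nu_{jk}$. Merge the right tokens by $i$ and split them into tokens $(i,k)$ of weight $\omega_{ik}$. Finally, for every $k$, compare the left tokens having index $k$ with the right tokens having index $k$.

Every segment of a tight decomposition is now determined by a triple $(i,j,k)$, and every triple gives an admissible segment. As in Lemma 4.1, the tight decompositions are exactly the tables.

*Case 2: $D=D_1\times D_2$, and one factor is not an interval.* After reflecting the matrix if necessary, this factor is $D_1$. Let $d^-=\min D_1$, $d^+=\max D_1$ and $\delta=d^+-d^-$. Choose an integer $g\notin D_1$ with $d^-<g<d^+$.

We build a tour, starting from widely spaced tokens. In the opening phase, the left tokens move to the left by unit steps, in the order $1,\dots,n$. When one is about to meet a right token, the two trade places in a single row, so the plans stay clean. The closing phase reverses this motion. These moves are allowed because $\{-1,0,1\}^2\subseteq D$. Between the two phases, the left tokens stay more than $2c$ to the left of the right tokens.

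To reorder the left tokens, it suffices to exchange two consecutive ones. Let $\kappa$ be the position of the second minus that of the first. After making room, arrange that $\kappa>2c$ and $\kappa\equiv g-d^-\pmod\delta$. Then move the first token by $d^+$ and the second by $d^-$ in every row, until $\kappa<-2c$. The residue of $\kappa$ stays the same and is nonzero, so the tokens never coincide.

A leaf passing from the first token to the second would move by $\kappa+d^-\equiv g\pmod\delta$. The only such number in $[d^-,d^+]$ is $g$, which is not in $D_1$. By Observation 2.3, no leaf passes in the other direction either. So all leaves track their tokens, and Lemma 4.1 applies.

In both cases the intended segments are open in every row. Their leaves move by more than one unit only when the opening is wider than $2c$. They therefore satisfy the interleaf motion constraint, and imposing it changes nothing. □

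If $D$ is also invariant under reversing the order of the rows and under left-right reflection, the only boxes are the squares $\{-c,\dots,c\}^2$. Thus, unless $\mathrm P=\mathrm{NP}$, the interleaf distance constraint between adjacent rows is the only tractable symmetric constraint among those covered by Theorem 4.3.
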